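\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}

\begin{document}

\begin{center}
{\large\bf A Simple Convergence Proof for the Balanced\\ Augmented Lagrangian Method}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\hrule\medskip
\noindent{\bf Abstract.} We revisit the balanced augmented Lagrangian method (ALM) of He and Yuan for convex minimization with linear equality or inequality constraints. Its two subproblems minimize $D+L$ and $D-L$, where $L$ is the Lagrangian and $D$ is one and the same squared distance to the current iterate. Since the difference of two such squared distances is affine, the key inequality of the analysis follows by adding two inequalities between function values. Variational inequalities, subgradients and the proximal point reformulation are not needed. The contraction property, the convergence of the whole sequence and the ergodic $O(1/t)$ rate are obtained with their original constants, for all positive parameters. The same proof covers the splitting versions of the method.

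\medskip
\noindent{\bf Keywords:} convex programming, augmented Lagrangian method, saddle point, convergence rate
\medskip\hrule}

\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow} is a basic tool for linearly constrained convex programming. Most of its cost lies in the primal subproblem, which involves the objective function and the constraint matrix together. He and Yuan \cite{HY} moved the matrix to the dual subproblem and called the result the balanced ALM. Their main theorem is that, for any positive parameters, the iterates $w^k=(x^k,\lambda^k)$ converge to a saddle point of the Lagrangian $L$. They also proved an ergodic $O(1/t)$ rate. Both results come quickly from the key inequality
\begin{equation}\label{key0}
L(x^{k+1},\lambda)-L(x,\lambda^{k+1})\le
\tfrac12\|w-w^k\|_H^2-\tfrac12\|w-w^{k+1}\|_H^2-\tfrac12\|w^k-w^{k+1}\|_H^2,
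\end{equation}
in which $w=(x,\lambda)$ is a test point, $H$ is a positive definite matrix, and $\|w\|_H^2:=w^THw$.

Let us recall how \eqref{key0} is usually reached. The balanced ALM is a preconditioned form of the primal-dual method of \cite{CP11}, which was recognized in \cite{HY12} as a proximal point algorithm (PPA). The shortest analysis of such methods that we know is that of Lu and Yang \cite{LY}. It has four steps.
\begin{enumerate}
\item[(i)] Write the first-order optimality conditions of the subproblems.
\item[(ii)] Rearrange them into the inclusion $H(w^k-w^{k+1})\in T(w^{k+1})$, where $T$ is the saddle subdifferential of $L$.
\item[(iii)] Return from subgradients to values of $L$.
\item[(iv)] Convert the resulting inner product into three squared norms.
\end{enumerate}
The proof in \cite{HY} takes the same steps in the language of variational inequalities. Another approach identifies the method with a proximal alternating direction method of multipliers \cite{LXZ,MCJH}. In \cite{MCJH} this yields a larger dual step size, but it relies on the convergence theory of that method.

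Our purpose is to avoid the passage from function values to subgradients and back. We observe that the subproblems are those of plain alternating descent and ascent on $L$, with the common proximal term $\frac12\|w-w^k\|_H^2$. Moreover, the right-hand side of \eqref{key0} is an \emph{affine} function of $w$, so it splits into an $x$-part and a $\lambda$-part. Each subproblem supplies one part, and we add the two.

Section \ref{S2} recalls the model and the algorithm. Section \ref{S3} gives self-contained proofs of Theorems 3.2--3.5 of \cite{HY}, which are Theorems \ref{Tkey}--\ref{Trate} below, and compares them with earlier proofs. Section \ref{S4} treats the splitting versions, and Section \ref{S5} concludes.

\section{Model and algorithm}\label{S2}

\subsection{Model}

The problem is
\begin{equation}\label{P}
\min\{\theta(x)\mid Ax=b\ (\text{or}\ge b),\ x\in\X\},
\end{equation}
with a closed convex function $\theta:\Re^n\to\Re$, a nonempty closed convex set $\X\subseteq\Re^n$, $A\in\Re^{m\times n}$ and $b\in\Re^m$. Put $\Lambda=\Re^m$ for equality constraints and $\Lambda=\Re^m_+$ for inequality constraints, and let
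\[
L(x,\lambda):=\theta(x)-\lambda^T(Ax-b),\qquad \Omega:=\X\times\Lambda .
\]
The set $\Omega^*$ of saddle points consists of all $w^*=(x^*,\lambda^*)\in\Omega$ such that
\begin{equation}\label{saddle}
L(x^*,\lambda)\le L(x^*,\lambda^*)\le L(x,\lambda^*),\qquad\forall\,(x,\lambda)\in\Omega .
\end{equation}

\begin{remark}
Convergence to a point of $\Omega^*$ requires $\Omega^*\ne\emptyset$. This hypothesis is used tacitly in \cite{HY}, and we state it because it does not follow from the solvability of \eqref{P}. For example, minimize $x_1$ over the unit disc subject to $x_2=1$. A saddle point would have $x^*=(0,1)$ and $L(x^*,\lambda^*)=0$, whereas $\min_{x\in\X}L(x,\lambda)=\lambda-\sqrt{1+\lambda^2}<0$ for every $\lambda$.
\end{remark}

\subsection{Algorithm}

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm: the balanced ALM of \cite{HY}}

\smallskip
Choose any $r>0$, $\delta>0$ and $w^0\in\Re^{n+m}$, and put $H_0=\frac1rAA^T+\delta I_m$. For $k\ge0$, compute
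\begin{subequations}\label{B}
\begin{align}
x^{k+1}&=\arg\min\bigl\{\theta(x)+\tfrac r2\|x-x^k-\tfrac1rA^T\lambda^k\|^2\;\big|\;x\in\X\bigr\},\label{Bx}\\
\lambda^{k+1}&=\arg\min\bigl\{\tfrac12\|\lambda-\lambda^k\|_{H_0}^2+\lambda^T\bigl(A(2x^{k+1}-x^k)-b\bigr)\;\big|\;\lambda\in\Lambda\bigr\}.\label{Bl}
\end{align}
\end{subequations}
\end{minipage}}\end{center}

Both objectives are closed and strongly convex, so $w^{k+1}\in\Omega$ is well defined.

\section{Convergence analysis}\label{S3}

Throughout this section, $\{w^k\}$ denotes the iterates of \eqref{B}.

\subsection{Gap characterization of \eqref{P}}

Define the gap
\[
G(\tilde w,w):=L(\tilde x,\lambda)-L(x,\tilde\lambda).
\]
It is convex and lower semicontinuous in $\tilde w$, and $G(\tilde w,w)=-G(w,\tilde w)$. For $w^*\in\Omega$, condition \eqref{saddle} is equivalent to
\begin{equation}\label{sol}
G(w^*,w)\le0,\qquad\forall\,w\in\Omega .
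\end{equation}
Indeed, \eqref{sol} compares the outer terms of \eqref{saddle}, and the choices $x=x^*$ and $\lambda=\lambda^*$ give back its two halves.

\subsection{Contraction}

We use the same matrix as \cite{HY}, namely
\[
H=\begin{pmatrix}rI_n&A^T\\A&H_0\end{pmatrix},\qquad
\|w\|_H^2=\tfrac1r\|rx+A^T\lambda\|^2+\delta\|\lambda\|^2 .
\]
The second formula shows that $\|\cdot\|_H$ is a norm. Let
\[
D_k(w):=\tfrac12\|w-w^k\|_H^2
=\tfrac r2\|x-x^k\|^2+(\lambda-\lambda^k)^TA(x-x^k)+\tfrac12\|\lambda-\lambda^k\|_{H_0}^2 .
\]
The next proposition is all that we need to know about the algorithm.

\begin{proposition}\label{Prop}
The point $w^{k+1}$ minimizes $D_k+L$ over $\X\times\{\lambda^{k+1}\}$, and it minimizes $D_k-L$ over $\{x^{k+1}\}\times\Lambda$.
\end{proposition}

\begin{proof}
The term $\lambda^TAx$ cancels in $D_k+L$ and doubles in $D_k-L$:
\begin{align*}
D_k+L&=\theta(x)+\tfrac r2\|x-x^k\|^2-(\lambda^k)^TAx+(\text{terms free of }x),\\
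D_k-L&=\tfrac12\|\lambda-\lambda^k\|_{H_0}^2+\lambda^T\bigl(A(2x-x^k)-b\bigr)+(\text{terms free of }\lambda).
\end{align*}
On the two sets in question, these are the objectives of \eqref{Bx} and \eqref{Bl} up to constants.
\end{proof}

We also use the standard fact that a proximal term centered at the minimizer can be deleted.

\begin{lemma}\label{Lem}
Let $f$ be convex on a convex set $C$. If $u\in C$ minimizes $f+\frac12\|\cdot-u\|_H^2$ over $C$, then $u$ minimizes $f$ over $C$.
\end{lemma}

\begin{proof}
For $w\in C$ and $0<\varepsilon<1$, compare $u$ with $u+\varepsilon(w-u)$. By convexity,
$0\le\varepsilon\bigl(f(w)-f(u)\bigr)+\frac{\varepsilon^2}{2}\|w-u\|_H^2$. Divide by $\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

We can now prove the key inequality \eqref{key0}.

\begin{theorem}\label{Tkey}
For all $k\ge0$ and $w\in\Omega$,
\begin{equation}\label{key}
G(w^{k+1},w)\le D_k(w)-D_{k+1}(w)-D_k(w^{k+1}).
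\end{equation}
\end{theorem}

\begin{proof}
Call the right-hand side $\ell(w)$. It is affine, because $D_k$ and $D_{k+1}$ have the same quadratic part, and $\ell(w^{k+1})=0$. Up to a constant, $D_k\pm L$ equals $(\ell\pm L)+D_{k+1}$. By Lemma \ref{Lem} with $u=w^{k+1}$, Proposition \ref{Prop} therefore holds with $\ell$ in place of $D_k$. That is,
\begin{align*}
L(x^{k+1},\lambda^{k+1})-L(x,\lambda^{k+1})&\le\ell(x,\lambda^{k+1}),\\
L(x^{k+1},\lambda)-L(x^{k+1},\lambda^{k+1})&\le\ell(x^{k+1},\lambda).
\end{align*}
Add these. Since $\ell$ is affine, the right-hand sides sum to $\ell(w)+\ell(w^{k+1})=\ell(w)$.
\end{proof}

Contraction is the case in which the test point is a saddle point.

\begin{theorem}\label{Tcon}
For all $k\ge0$ and $w^*\in\Omega^*$,
\begin{equation}\label{con}
\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\|w^k-w^{k+1}\|_H^2 .
\end{equation}
\end{theorem}

\begin{proof}
Take $w=w^*$ in \eqref{key}. By \eqref{sol}, $G(w^{k+1},w^*)=-G(w^*,w^{k+1})\ge0$.
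\end{proof}

\subsection{Convergence}

The main theorem now follows by the classical Fej\'er argument, as used for the PPA in \cite{Roc}.

\begin{theorem}\label{Tmain}
If $\Omega^*\ne\emptyset$, then $\{w^k\}$ converges to a point of $\Omega^*$.
\end{theorem}

\begin{proof}
By \eqref{con}, $\{w^k\}$ is bounded and $\sum_k\|w^k-w^{k+1}\|_H^2<\infty$. So, along some subsequence, $w^k$ and $w^{k+1}$ tend to the same point $w^\infty\in\Omega$. For each $w\in\Omega$, the right-hand side of \eqref{key} tends to $0$ along this subsequence, and lower semicontinuity gives $G(w^\infty,w)\le0$. Thus $w^\infty\in\Omega^*$. By \eqref{con} again, $\|w^k-w^\infty\|_H$ is nonincreasing. It tends to $0$ along a subsequence, and hence it tends to $0$.
\end{proof}

\subsection{Convergence rate}

The rate follows by the usual averaging; see, e.g., \cite{CP11,HYrate}.

\begin{theorem}\label{Trate}
For every integer $t\ge0$, the average $\tilde w_t=\frac1{t+1}\sum_{k=0}^tw^{k+1}$ lies in $\Omega$, and
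\begin{equation}\label{rate}
G(\tilde w_t,w)\le\frac{\|w-w^0\|_H^2}{2(t+1)},\qquad\forall\,w\in\Omega .
\end{equation}
\end{theorem}

\begin{proof}
The set $\Omega$ and the function $G(\cdot,w)$ are convex. Summing \eqref{key} and using $D_k\ge0$, we get
$(t+1)G(\tilde w_t,w)\le\sum_{k=0}^tG(w^{k+1},w)\le D_0(w)$.
\end{proof}

\begin{remark}
The results of \cite{HY} are written with the operator $F(w)=(-A^T\lambda,\,Ax-b)$. Since
$G(\tilde w,w)=\theta(\tilde x)-\theta(x)+(\tilde w-w)^TF(w)$,
the inequalities \eqref{key}, \eqref{con} and \eqref{rate} are exactly (3.11), (3.14) and (3.19) there.
\end{remark}

\subsection{Comparison with existing proofs}

The statements above are known, and so are the short deductions of Theorems \ref{Tcon}--\ref{Trate} from \eqref{key}. The simplification lies in the derivation of \eqref{key}, which is the only part that depends on the algorithm.

Compared with \cite{HY,LY}, steps (iii) and (iv) of the introduction disappear, because we never leave function values and never compute the coefficients of $\ell$. Step (i) rests on the subdifferential sum rule in \cite{LY} and on a quoted optimality lemma in \cite{HY}. Here it is replaced by the two-line Lemma \ref{Lem}. Step (ii) is replaced by reading off the terms of $D_k\pm L$.

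Several ingredients have close antecedents. Proposition \ref{Prop} is the function-value counterpart of the PPA interpretation in \cite{HY12}. Valkonen \cite{Val} and Jiang and Vandenberghe \cite{JV} also place the coupling term inside a single primal-dual distance, whose gradient enters their proximal point inclusion. Proximal methods for equilibrium problems are analyzed through bifunctions such as $G$ in \cite{FA}. Lemma \ref{Lem} is a form of the three-point inequality of \cite{CT}. Chambolle and Pock \cite{CP16} apply that inequality to the two subproblems with two separate distances, and must then collect six distance terms and the remaining bilinear terms. With the common term $D_k$, both subproblems produce the same affine function $\ell$, and nothing remains to be collected.

\section{Splitting versions for separable convex programming}\label{S4}

The splitting versions in \cite[Sections 4 and 5]{HY} need no separate analysis. For symmetric matrices $R$ and $S$, consider
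\begin{equation}\label{RS}
\begin{aligned}
x^{k+1}&=\arg\min\bigl\{\theta(x)+\tfrac12\|x-x^k\|_R^2-(\lambda^k)^TAx\;\big|\;x\in\X\bigr\},\\
\lambda^{k+1}&=\arg\min\bigl\{\tfrac12\|\lambda-\lambda^k\|_S^2+\lambda^T\bigl(A(2x^{k+1}-x^k)-b\bigr)\;\big|\;\lambda\in\Lambda\bigr\},
\end{aligned}
\end{equation}
and replace the diagonal blocks $rI_n$ and $H_0$ of $H$ by $R$ and $S$. The cancellation in Proposition \ref{Prop} does not involve these blocks. Hence Theorems \ref{Tkey}--\ref{Trate} hold for \eqref{RS}, with the same proofs, whenever $H$ is positive definite.

Now let $\theta(x)=\sum_{i=1}^p\theta_i(x_i)$, $\X=\prod_{i=1}^p\X_i$ and $A=(A_1,\dots,A_p)$, and let all parameters below be positive. The first splitting version is \eqref{RS} with $R=\mathrm{diag}(r_1I,\dots,r_pI)$ and $S=\sum_i\frac1{r_i}A_iA_i^T+\delta I$. For it,
\[
\|w\|_H^2=\sum_{i=1}^p\tfrac1{r_i}\|r_ix_i+A_i^T\lambda\|^2+\delta\|\lambda\|^2 .
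\]
The second has $p=2$, $R=\mathrm{diag}(rA_1^TA_1+\delta I,\,sI)$ and $S=\frac1sA_2A_2^T+(\frac1r+\delta)I$. For it,
\[
\|w\|_H^2=\tfrac1r\|rA_1x_1+\lambda\|^2+\delta\|x_1\|^2+\tfrac1s\|sx_2+A_2^T\lambda\|^2+\delta\|\lambda\|^2 .
\]
Both expressions are positive for $w\ne0$, so both versions are covered.

\section{Conclusions}\label{S5}

The balanced ALM alternately descends and ascends the Lagrangian under one common proximal term. Read in this way, its key inequality is the sum of two inequalities, one for each subproblem. This gives an elementary and self-contained proof of its convergence and its ergodic rate, and the proof applies equally to its splitting versions.

\end{document}
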